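# Identifiability of Hawkes Processes with Latent Time Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Miao and Li proved that the fixed parameters of a delayed Hawkes process are determined by its conditional intensity over an unlimited time span. In their applications, the lags are latent variables that change from one sequence to the next, and each sequence is short. We prove identifiability in this setting. On any window $[0,T]$, the law of the events determines the baseline, the unknown nonparametric kernel shapes and the joint distribution of all lags, up to the unavoidable censoring at $T$. No jump, monotonicity, common decay rate or stability is required. When the lags are positive and meet a condition near zero, baselines, amplitudes and decay rates may also be random, and every mixing distribution on an unknown finite-dimensional family of kernels is identifiable. Finite dimensionality can be dropped for one event type, and cannot be dropped for two or more.

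## 1 Introduction

Event data often consist of many short records, such as one for each patient in an intensive care unit. A Hawkes process describes how the events in a record trigger later events. The triggering may begin only after a *time lag*, and a drug that acts within minutes in one patient may need an hour in another. The quantity of interest is then the distribution of the lags in the population.

Yang, Miao and Li [1] proved an identifiability theorem for multivariate Hawkes processes with *fixed* lags. If every kernel jumps at its onset and then strictly decreases, the whole path of the intensity determines the baselines and the lags. For exponential kernels it also determines the amplitudes and decay rates, provided each target type has a single decay rate and the arrivals interleave suitably. They then fit a model with *random* lags by a variational auto-encoder, and their theorem does not cover that model.

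Random lags raise a harder question. On a finite window all the Hawkes laws are mutually absolutely continuous, so no record reveals its own lags or intensity. Averaging the kernel over records does not help either. For example, a kernel $ae^{-\beta t}$ delayed by an exponential lag of rate $\gamma$ has mean
$$a\gamma\,\frac{e^{-\beta t}-e^{-\gamma t}}{\gamma-\beta},$$
which is unchanged when $(a,\beta,\gamma)$ is replaced by $(a\gamma/\beta,\gamma,\beta)$. Variation between records also creates clustering of its own, which can be mistaken for triggering [2].

We show that the full law of the events resolves these ambiguities. There are three contributions.

(*i*) We determine exactly what a finite window identifies in the latent-lag model of [1], with unknown shapes and an arbitrary joint law of the lags. For fixed lags, this removes the conditions listed above.

(*ii*) For positive lags, we identify the joint distribution of all the parameters when they all vary between records.

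(*iii*) We show that the finite-dimensionality assumption used in (*ii*) can be removed if and only if there is a single event type.

Consistency of likelihood-based learning follows. Appendix A discusses related work.

## 2 Preliminaries

**Notation.** Fix the number of types $U\ge1$ and a horizon $0<T<\infty$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Kernels vanish at negative times. For an integrable $k$, write
$$\|k\|_t=\int_0^t|k|,\qquad \|k\|=\|k\|_T,\qquad \bar k(t)=\int_0^tk .$$
The *onset* of $k$ is $\operatorname{on}(k)=\sup\{t\le T:\|k\|_t=0\}$. The pairing $\langle f,y\rangle$ is $\sum_u\int f_uy_u$.

**Hawkes processes.** Let $\mathcal K$ be the set of nonnegative $U\times U$ matrix functions in $L^1[0,T]$, and let $\Theta=(0,\infty)^U\times\mathcal K$. For $\theta=(\mu,h)\in\Theta$, let $P_\theta$ be the law on $[0,T]$ of the process with conditional intensity
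$$\lambda_u(t)=\mu_u+\sum_{v=1}^U\int_{[0,t)}h_{uv}(t-s)\,dN_v(s). \tag{1}$$
As in [1], the history before time $0$ is empty. A sequence $x=\{(t_i,u_i)\}$ has likelihood [3]
$$p_\theta(x)=\prod_i\lambda_{u_i}(t_i)\,\exp\Big(-\int_0^T|\lambda(t)|\,dt\Big). \tag{2}$$

**Branching structure.** The process has a cluster representation [4]. Immigrants of type $u$ arrive at rate $\mu_u$. An event of type $v$ at time $s$ independently produces children of type $u$ as a Poisson process of rate $h_{uv}(t-s)$. Its descendants of type $u$ have mean density $\psi_{uv}(t-s)$, where $\psi=\sum_{n\ge1}h^{*n}$.

This series converges in $L^1[0,T]$ without any stability condition, since $\int_0^Te^{-ct}|h(t)|\,dt<1$ for large $c$. If $I$ is the unit for convolution, then $I+\psi$ is the inverse of $I-h$. Hence $h\mapsto\psi$ is continuous and injective, and
$$\psi=h+h*\psi,\qquad \psi-\tilde\psi=(I+\psi)*(h-\tilde h)*(I+\tilde\psi). \tag{3}$$

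## 3 Model: Hawkes Processes with Latent Time Lags

A *shape* is a locally integrable $g\ge0$ on $[0,\infty)$ with $\int_0^tg>0$ for all $t>0$. Every kernel can be written as
$$h_{uv}(t)=g_{uv}(t-\delta_{uv}), \tag{4}$$
with shapes $g_{uv}$ and lags $\delta_{uv}\in[0,\infty]$. An infinite lag means that $v$ does not Granger-cause $u$. Note that $\operatorname{on}(h_{uv})=\delta_{uv}\wedge T$.

Each sequence draws its own unobserved $\theta$ from a *prior* $\Pi$, that is, a Borel probability measure on $\Theta$. The law of an observed sequence is
$$P_\Pi=\int P_\theta\,\Pi(d\theta).$$

**Definition 1.** $\Pi$ is a *lag prior* if $\mu$ is almost surely constant and, almost surely, (4) holds with all shapes in a fixed finite set of shapes that are bounded near $0$.

The joint law of the lags is unrestricted. They may be dependent, tied, zero or infinite. The latent-variable model of [1] is a lag prior. The next two definitions allow the other parameters to vary too.

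**Definition 2.** A set $\mathcal H\subset\mathcal K$ is *finite-dimensional* if $\{\bar h:h\in\mathcal H\}$ is covered by countably many sets $\Gamma(E)$, where $E$ is a subset of some Euclidean space and $\Gamma:E\to L^1$ is Lipschitz. A prior is finite-dimensional if $h$ lies almost surely in a Borel set of this kind.

Delayed exponential kernels with arbitrary $(a_{uv},\beta_{uv},\delta_{uv})$ form such a set. So do delayed linear combinations of finitely many integrable basis functions, however rough, because $\|\bar g(\cdot-\delta)-\bar g(\cdot-\delta')\|\le|\delta-\delta'|\,\|g\|$.

**Definition 3.** $\Pi$ is *properly delayed* if both of the following hold.

- **(D1)** Almost surely $\operatorname{on}(h)>0$. For some $t_0>0$, the essential supremum $b(h)$ of $|h|$ on $[0,t_0]$ has finite moments of all orders.
- **(D2)** For every $\rho\in(0,T)$ there are $\varepsilon\in(0,\rho)$ and $\kappa>0$ such that, almost surely, $\|h\|_\varepsilon>0$ implies $\|h\|_\rho\ge\kappa$.

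Both conditions hold automatically if the lags are bounded below by a positive constant, which need not be known. They also hold for positive lags that come arbitrarily close to $0$, provided $g_0\le g_{uv}\le B$ on $[0,t_0]$ for a fixed shape $g_0$ and a constant $B$. In that case take $\varepsilon=\rho/2$ and $\kappa=\int_0^{t_0\wedge\rho/2}g_0$. Neither condition restricts the law of $\mu$.

## 4 Identifiability

**Theorem 4 (Identifiability).** *Let $U\ge1$ and $T>0$, and suppose that $P_\Pi=P_{\tilde\Pi}$. Then $\Pi=\tilde\Pi$ in each of the following cases:*

*(a) both priors are lag priors;*

*(b) both priors are properly delayed and finite-dimensional;*

*(c) both priors are properly delayed, and $U=1$.*

The two priors need not share their shapes in (a), or their parametric family in (b).

**Proof Sketch.** A burst of events at the start of the window acts as an input to the system. If the burst has about $nw_v$ events of type $v$, its descendants, divided by $n$, approach $\psi w$. For a generic $w$, this one response determines a kernel built from finitely many shapes. This gives (a).

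With random baselines, conditioning on a burst changes the distribution of $\theta$. We therefore use bursts only to isolate, exactly, a set of parameters whose kernels vanish on $[0,\varepsilon]$. On that set the early events are Poisson, and they reveal the law of a linear transform of $\psi$. A generic transform of this kind is injective on a finite-dimensional family. Appendix B gives the complete proof. ∎

Part (a) gives a necessary and sufficient condition for the model of [1].

**Corollary 5.** *Consider two models $(\mu,g,\pi)$ and $(\tilde\mu,\tilde g,\tilde\pi)$. Each has a fixed baseline, a fixed matrix of shapes bounded near $0$, and an arbitrary law of the lag matrix on $[0,\infty]^{U\times U}$. Let $d_{uv}$ be the essential infimum of $\delta_{uv}$ under $\pi$. The models give the same law on $[0,T]$ if and only if:*

1. *$\mu=\tilde\mu$;*
2. *the matrix $[\delta_{uv}\wedge T]$ has the same joint law under $\pi$ and $\tilde\pi$;*
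3. *$g_{uv}=\tilde g_{uv}$ almost everywhere on $[0,T-d_{uv}]$ whenever $d_{uv}<T$.*

*In particular, for $g_{uv}(t)=a_{uv}e^{-\beta_{uv}t}$, the pair $(a_{uv},\beta_{uv})$ is identified if and only if $\pi(\delta_{uv}<T)>0$.*

*Proof.* The three conditions make the induced priors on $\Theta$ equal, so they are sufficient. Conversely, equal laws give equal priors by Theorem 4(a). This gives condition 1, and taking onsets gives condition 2. Almost surely $h_{uv}$ equals both $g_{uv}(\cdot-\operatorname{on}(h_{uv}))$ and $\tilde g_{uv}(\cdot-\operatorname{on}(h_{uv}))$. Thus the shapes agree on $[0,T-\delta_{uv}]$ for $\pi$-almost every $\delta$ with $\delta_{uv}<T$, which gives condition 3. ∎

When $\pi$ is a point mass, the corollary identifies the parameters considered in [1] from any window longer than the finite lags. The shapes in [1] are bounded near $0$, and none of the other assumptions made there is needed.

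The theorem of [1] is phrased through equality of intensity paths. Intensities that agree almost surely give equal laws, so the corollary applies to them. For two fixed, distinct parameter values on $[0,\infty)$, the paths in fact differ with probability one. Different baselines show before the first event. If the baselines agree, the difference in coordinate $u$ is $\sum_v(h-\tilde h)_{uv}*dN_v$. Its nonzero terms have onsets $t^v_1+\operatorname{on}((h-\tilde h)_{uv})$, where $t_1^v$ is the first event of type $v$. These onsets are almost surely distinct, so the terms cannot cancel.

The next result shows that part (c) does not extend to more types.

**Theorem 6 (Sharpness).** *For every $U\ge2$ and $T>0$ there are mutually singular, properly delayed priors with $P_\Pi=P_{\tilde\Pi}$. They can be chosen with the same fixed baseline, all lags at least $T/2$, and kernels bounded by any prescribed positive constant.*

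The proof is in Appendix C.

## 5 Learning and Inference

Since the prior is identified, so is the posterior $\Pi(d\theta\mid x)\propto p_\theta(x)\Pi(d\theta)$ of an individual sequence. The prior can also be learned from many sequences of one fixed length.

Consider exponential shapes. Let $\Xi$ be the compact set of parameters $\vartheta=(\mu,a,\beta,\delta)$ with $\mu_u,a_{uv}\in[c,C]$, $\beta_{uv}\in[0,C]$ and $\delta_{uv}\in[0,T]$, where $0<c<C$. A lag equal to $T$ means no effect within the window. Let $\mathcal M$ be one of two classes:

- all laws on $\Xi$ under which $(\mu,a,\beta)$ is constant;
- all laws on $\Xi\cap\{\min_{u,v}\delta_{uv}\ge\delta_0\}$, for a fixed $\delta_0\in(0,T)$.

Write $p_\Pi=\int p_\vartheta\,d\Pi$. For an encoder $q$, the evidence lower bound is
$$\operatorname{ELBO}(\Pi,q;x)=\mathbb E_{q(\cdot\mid x)}\log p_\vartheta(x)-D_{KL}\big(q(\cdot\mid x)\,\|\,\Pi\big)\le\log p_\Pi(x).$$

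**Proposition 7 (Consistency).** *Let $x_1,x_2,\dots$ be independent with law $P_{\Pi^*}$, where $\Pi^*\in\mathcal M$. Suppose that estimators $\hat\Pi_n\in\mathcal M$ and encoders $\hat q_n$ satisfy*
$$\frac1n\sum_{i=1}^n\operatorname{ELBO}(\hat\Pi_n,\hat q_n;x_i)\ge\frac1n\sum_{i=1}^n\log p_{\Pi^*}(x_i)-o_P(1). \tag{5}$$
*Then the law of $(\mu,h,\delta)$ under $\hat\Pi_n$ converges weakly, in probability, to its law under $\Pi^*$.*

Condition (5) holds for approximate maximizers of the marginal likelihood, with the exact posterior as encoder. The proof is in Appendix D.

## 6 Limitation

The results concern linear processes with an empty initial history. They do not cover zero lags combined with random baselines or with a continuum of shapes, and we do not know whether (D2) is necessary. The proof uses rare bursts and gives no rate of convergence. A restricted family of encoders may fail to satisfy (5).

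## 7 Conclusion

Short event sequences determine the distribution of latent time lags, up to censoring, and separate it from the unknown shape of the response. For properly delayed, finite-dimensional models, they determine the joint distribution of all parameters. With two or more types, some restriction on the random kernels is necessary.

## Appendix Overview

Appendix A reviews related work. Appendices B, C and D prove Theorem 4, Theorem 6 and Proposition 7.

## A Related Work

**Identifiability with fixed kernels.** The exponential case in [1] adapts an argument of Bonnet, Martinez Herrera and Sangnier [5], who allow inhibition and assume one decay rate for each target. Davis and Kresin [6] treat truncated exponential kernels. Bacry and Muzy [7] recover a nonparametric kernel from the first two moments of a stationary process. Jung and Lee [8] show that delayed responses to a latent signal can imitate excitation at second order, and obtain generic local identification from third-order cumulants. *In these works the kernel is the same in every sequence.*

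**Mixtures.** The identifiability of mixed Poisson laws is classical [2, 9]. For Hawkes processes, the closest result we know is that of Xu and Zha [10]. They prove local identifiability of finite mixtures as the observation time tends to infinity. Their kernels have no lags, so their model is not contained in Theorem 4. Kanaster et al. [11] fit random effects in both the background and the excitation. *Theorem 4 is global, holds on every finite window, and allows continuous mixing distributions of unspecified form.*

**Methods.** The generating functional equations come from [4]. Our large-burst limit is a law of large numbers, related to the large initial intensity regime of [12]. Lemma 10 adapts the dimension count behind generic embedding theorems [13]. Appendix C uses an infinite-dimensional version of a known obstruction to Cramér–Wold theorems, in which a density is perturbed by a differential operator whose symbol vanishes on the observed directions [14].

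## B Detailed Proof of Identifiability (Theorem 4)

Call a finite signed measure $\nu$ on $\Theta$ *null* if $\int P_\theta(A)\,d\nu=0$ for every event $A$. We must show that the null measure $\nu=\Pi-\tilde\Pi$ is zero. We use two standard facts about a finite signed measure $\sigma$ on $\Theta$.

**(F1)** Let $Y$ be a Borel map into the nonnegative elements of $L^1([0,t];\mathbb R^U)$ or $C([0,t];\mathbb R^U)$. If $\int e^{-\langle f,Y\rangle}d\sigma=0$ for every continuous $f\ge0$, then the image of $\sigma$ under $Y$ is zero. Indeed, uniqueness of Laplace transforms applies to every finite vector $(\langle f_i,Y\rangle)_i$, and these functionals generate the Borel $\sigma$-field.

**(F2)** Suppose a Borel map into a Polish space is injective on a Borel set carrying $\sigma$. If the image of $\sigma$ is zero, then $\sigma=0$. This holds because injective Borel images of Borel sets are Borel [15, Section 15.A].

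### (*i*) Generating functionals and bursts

Let $z:[0,T]\to[0,1]^U$ be measurable. Let $G(z)$ be the $P_\theta$-expectation of $\prod_iz_{u_i}(t_i)$, taken over all events. Let $F_v(s;z)$ be the expectation of the same product over the descendants of a type-$v$ event at time $s$, excluding that event. We suppress the dependence on $\theta$. The branching structure gives
$$\begin{aligned}
F_v(s;z)&=\exp\Big(-\sum_u\int_s^Th_{uv}(t-s)\,[1-z_u(t)F_u(t;z)]\,dt\Big),\\
G(z)&=\exp\Big(-\sum_u\mu_u\int_0^T[1-z_u(t)F_u(t;z)]\,dt\Big).
\end{aligned} \tag{6}$$
Both take values in $(0,1]$. Since translation is continuous in $L^1$, $F_v$ is continuous in $s$.

For continuous $f\ge0$ and $\alpha\downarrow0$, we have $G(1-\alpha f)\to1$ and
$$F_v(s;1-\alpha f)=1-\alpha J_v(s)+o(\alpha),\qquad J_v(s)=\sum_u\int_s^Tf_u(t)\psi_{uv}(t-s)\,dt. \tag{7}$$
This follows from dominated convergence. The quantity $\alpha^{-1}\big(1-\prod_i(1-\alpha f_{u_i}(t_i))\big)$ is nonnegative, is bounded by the integrable sum $\sum_if_{u_i}(t_i)$, and tends to that sum.

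For a multi-index $m\in\mathbb N_0^U$ and $0<r<T$, put
$$W_r(\theta,m)=m!\,r^{-|m|}P_\theta(N[0,r]=m),\qquad V_r(\theta,m,z)=\mathbb E_\theta\Big[\prod_{t_i>r}z_{u_i}(t_i)\ \Big|\ N[0,r]=m\Big].$$
The product $W_rV_r$ is the expectation of a bounded statistic. Every null measure therefore satisfies
$$\int W_rV_r\,d\nu=0. \tag{8}$$

**Lemma 8.** *For every $\theta$, $V_r\to F(0;z)^mG(z)$ as $r\downarrow0$, where $F^m=\prod_vF_v^{m_v}$. If $|h|\le b$ almost everywhere on $[0,r]$, then*
$$\mu^me^{-r(|\mu|+|m|b)}\le W_r\le(|\mu|+|m|b)^{|m|}.$$

*Proof.* The configurations on $[0,r]$ with counts $m$ have volume $r^{|m|}/m!$. On them $\lambda_u\ge\mu_u$ and $|\lambda|\le|\mu|+|m|b$ almost everywhere. Integrating the likelihood (2) for the window $[0,r]$ gives the bounds.

Given the events $(s_i,v_i)$ in $[0,r]$, the later events form a cluster process with immigration rates $\mu_u+\sum_ih_{uv_i}(t-s_i)$. Its generating functional is
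$$\exp\Big(-\sum_u\int_r^T\Big[\mu_u+\sum_ih_{uv_i}(t-s_i)\Big][1-z_u(t)F_u(t;z)]\,dt\Big).$$
By continuity of translation in $L^1$, this tends to $F(0;z)^mG(z)$, uniformly over $s_i\in[0,r]$. ∎

### (*ii*) One response determines all lags and shapes

For a finite set $\mathcal G$ of shapes, let $\mathcal K(\mathcal G)$ be the set of kernels (4) with all shapes in $\mathcal G$. It is compact, since the lags may be taken in $[0,T]$.

**Lemma 9.** *There is $w\in(0,\infty)^U$ such that $h\mapsto\psi w$ is injective on $\mathcal K(\mathcal G)$.*

*Proof.* Say that two functions have the same *germ* if they agree almost everywhere on some $[0,t]$ with $t>0$. For distinct $h,\tilde h\in\mathcal K(\mathcal G)$, put
$$\Delta=h-\tilde h,\qquad \tau=\operatorname{on}(\Delta)<T,\qquad D=\Delta(\tau+\cdot).$$

Only finitely many germs of $D$ can occur. To see this, consider an entry $g(\cdot-\delta)-\tilde g(\cdot-\tilde\delta)$ of $\Delta$. If its onset exceeds $\tau$, it contributes the zero germ. If its onset equals $\tau$, it contributes:

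- the germ of $g$, when $\delta<\tilde\delta$;
- the germ of $-\tilde g$, when $\delta>\tilde\delta$;
- the germ of $(g-\tilde g)(\operatorname{on}(g-\tilde g)+\cdot)$, when $\delta=\tilde\delta$.

For each possible germ $D$, define the linear subspace
$$\mathcal V_D=\{w\in\mathbb R^U:\ \|Dw\|_t=o(\|D\|_t)\text{ as }t\downarrow0\}.$$
It is proper, because $\sum_v\|De_v\|_t=\|D\|_t>0$ for the standard basis $(e_v)$. Choose a positive $w$ outside these finitely many subspaces.

Suppose that $\psi w=\tilde\psi w=y$ with $h\ne\tilde h$. By (3), $y=hw+h*y=\tilde hw+\tilde h*y$. Subtracting and shifting by $\tau$ gives $Dw=-D*y$ near $0$. Hence $\|Dw\|_t\le\|D\|_t\|y\|_t$. Since $\|y\|_t\to0$, we get $w\in\mathcal V_D$, a contradiction. ∎

### (*iii*) Identifiability of lag priors

The first event has density $\mu_ue^{-|\mu|t}$ at $(t,u)$, so the two baselines coincide. Let $\mathcal G$ contain the shapes of both priors, and regard $\nu$ as a measure on $\mathcal K(\mathcal G)$.

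The kernels in $\mathcal K(\mathcal G)$ have a common bound near $0$. They also have finitely many germs, since each entry has germ $0$ or the germ of some $g\in\mathcal G$. Partition $\mathcal K(\mathcal G)$ by germ into Borel classes $C_j$, and choose $h_j\in C_j$. For each $h\in C_j$, we have $W_r(h,m)=W_r(h_j,m)$ once $r$ is small enough.

Fix $m$. By Lemma 8, there is a sequence $r\downarrow0$ along which every $W_r(h_j,m)$ has a limit $W^j(m)\in(0,\infty)$. Dominated convergence in (8) gives
$$\sum_jW^j(m)\int_{C_j}F(0;z)^mG(z)\,d\nu=0\qquad\text{for all }z. \tag{9}$$

Suppose that $\mathcal J=\{j:\nu|_{C_j}\ne0\}$ is nonempty. Take $w$ from Lemma 9, and set $m_n=\lfloor nw\rfloor$ coordinatewise. Along a subsequence,
$$\frac{W^j(m_n)}{\max_{i\in\mathcal J}W^i(m_n)}\to c_j\quad(j\in\mathcal J),\qquad\max_{j\in\mathcal J}c_j=1.$$
Apply (9) with $m=m_n$ and $z=1-f/n$, and divide by the same maximum. By (7) and bounded convergence,
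$$\sum_{j\in\mathcal J}c_j\int_{C_j}e^{-\langle f,\psi w\rangle}\,d\nu=0\qquad\text{for all continuous }f\ge0.$$
Facts (F1) and (F2), with Lemma 9, give $\sum_{j\in\mathcal J}c_j\nu|_{C_j}=0$. The classes are disjoint and some $c_j$ equals $1$, which contradicts the definition of $\mathcal J$. This proves (a).

### (*iv*) Random baselines

From now on both priors are properly delayed. Since $|\nu|\le\Pi+\tilde\Pi$, conditions (D1) and (D2) hold for $|\nu|$, with the smaller of the two values of $t_0$, $\varepsilon$ and $\kappa$.

We first show that $\chi(|\mu|)\nu$ is null for every bounded Borel function $\chi$. Let $A$ depend only on the events in $[0,T']$, where $T'<T$, and let $0\le s\le T-T'$. The probability that $[0,s]$ is empty and that the sequence shifted back by $s$ belongs to $A$ is $e^{-s|\mu|}P_\theta(A)$. Thus
$$\int e^{-s|\mu|}P_\theta(A)\,d\nu=0\qquad(0\le s\le T-T').$$
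A Laplace transform that vanishes on an interval vanishes identically, so $\int\chi(|\mu|)P_\theta(A)\,d\nu=0$. Almost surely no event occurs at $T$, and a monotone class argument extends this identity to all $A$.

Fix $R<\infty$ and replace $\nu$ by its restriction to $\{|\mu|\le R\}$, which is again null. Put
$$X_v(z)=\mu_vF_v(0;z).$$
For $r<\operatorname{on}(h)$ we have $W_r=\mu^me^{-r|\mu|}$. For $r\le t_0$, Lemma 8 bounds $W_r$ by $(R+|m|b(h))^{|m|}$, which is integrable by (D1). Apply (8) to the null measure $|\mu|^k\nu$ and let $r\downarrow0$:
$$\int|\mu|^kX(z)^mG(z)\,d\nu=0\qquad(k\in\mathbb N_0,\ m\in\mathbb N_0^U).$$
The vector $(|\mu|,X(z))$ is bounded, and polynomials determine compactly supported signed measures. Therefore
$$\int\mathbf 1\{(|\mu|,X(z))\in B\}\,G(z)\,d\nu=0\qquad\text{for every }z\text{ and every Borel }B. \tag{10}$$

### (*v*) Isolating the kernels that vanish near zero

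Fix $\rho\in(0,T)$ and take $\varepsilon,\kappa$ from (D2). Discard the $|\nu|$-null set on which the implication in (D2) fails. Fix $\eta>0$ with $|\nu|(\min_v\mu_v=\eta)=0$, which excludes only countably many values. Fix also a continuous $f\ge0$.

For small $\alpha>0$ and measurable $\zeta:[0,\varepsilon]\to[0,\frac12]^U$, define
$$z^\zeta=\begin{cases}\zeta&\text{on }[0,\varepsilon],\\0&\text{on }(\varepsilon,\rho],\\1-\alpha f&\text{on }(\rho,T],\end{cases}\qquad
S_\alpha^\zeta=\Big\{\theta:\ \min_vX_v(z^\zeta)\ge\eta,\ \ |\mu|-|X(z^\zeta)|\le\sqrt\alpha\Big\}.$$
Since $z^\zeta\le\frac12$ on $[0,\rho]$, equation (6) shows that on $S_\alpha^\zeta$,
$$\frac12\|h\|_\rho\le\sum_v\log\frac{\mu_v}{X_v(z^\zeta)}\le\sum_v\frac{\mu_v-X_v(z^\zeta)}{X_v(z^\zeta)}\le\frac{\sqrt\alpha}\eta. \tag{11}$$

Assume $\sqrt\alpha<\kappa\eta/2$. Then (11) and (D2) force $\|h\|_\varepsilon=0$ on $S^\zeta_\alpha$, for every $\zeta$. When $\|h\|_\varepsilon=0$, all descendants of any event are born after time $\varepsilon$, so $F(\cdot\,;z^\zeta)=F(\cdot\,;z^0)$. It follows that *the set $S^\zeta_\alpha$ does not depend on $\zeta$*. Call it $S_\alpha$. On this set, (6) gives
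$$G(z^\zeta)=G(z^0)\,e^{\langle\zeta,Y\rangle},\qquad Y_v(s)=\mu_vF_v(s;z^0),\quad 0\le s\le\varepsilon.$$

Let $\sigma_\alpha=\mathbf 1_{S_\alpha}G(z^0)\,\nu$. By (10), $\int e^{\langle\zeta,Y\rangle}d\sigma_\alpha=0$ for all $\zeta$ as above. Since $Y$ is bounded, $c\mapsto\int e^{c\langle\zeta,Y\rangle}d\sigma_\alpha$ is entire. It vanishes on $[0,1]$, and hence also for negative $c$. By (F1), the image of $\sigma_\alpha$ under $Y\in C([0,\varepsilon];\mathbb R^U)$ is zero. In particular, for bounded continuous $\Phi$ and $s_1,\dots,s_k\in[0,\varepsilon]$,
$$\int\Phi\bigg(Y(0),\ \Big(\frac{1-Y_v(s_i)/Y_v(0)}\alpha\Big)_{v,i}\bigg)\,\mathbf 1_{S_\alpha}G(z^0)\,d\nu=0. \tag{12}$$

Now let $\alpha\downarrow0$. If $\|h\|_\rho>0$, then $\theta\notin S_\alpha$ for small $\alpha$, by (11). If $\|h\|_\rho=0$, all descendants are born after $\rho$, so $F(\cdot\,;z^0)=F(\cdot\,;1-\alpha f)$. In that case (6) and (7) give
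$$Y(0)\to\mu,\qquad\frac{1-Y_v(s)/Y_v(0)}\alpha\to J_v(s)-J_v(0),\qquad G(z^0)\to e^{-\rho|\mu|}.$$
They also give $|\mu|-|X(z^0)|=O(\alpha)$, so $\mathbf 1_{S_\alpha}\to\mathbf 1\{\min_v\mu_v>\eta\}$ almost everywhere on $\{\|h\|_\rho=0\}$. Put
$$\sigma=\mathbf 1\{\|h\|_\rho=0,\ \min_v\mu_v>\eta\}\,e^{-\rho|\mu|}\,\nu.$$
This measure does not depend on $f$. Bounded convergence in (12) shows that its image under $\theta\mapsto\big(\mu,(J(s)-J(0))_{0\le s\le\varepsilon}\big)$ is zero.

Finally, take $f_u(t)=\int_t^T\varphi_u$ with $\varphi\ge0$ continuous. By Fubini's theorem, $J-J(0)=A_\varphi\bar\psi$, where
$$(A_\varphi k)_v(s)=\sum_u\int_0^T\varphi_u(t)\,[k_{uv}(t-s)-k_{uv}(t)]\,dt,\qquad0\le s\le\varepsilon.$$
We have proved that
$$\text{for every continuous }\varphi\ge0,\text{ the image of }\sigma\text{ under }\theta\mapsto(\mu,A_\varphi\bar\psi)\text{ is zero.} \tag{13}$$

### (*vi*) One transform determines a finite-dimensional kernel

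**Lemma 10.** *If $\mathcal H$ is finite-dimensional, there is a continuous, strictly positive $\varphi$ such that $h\mapsto A_\varphi\bar\psi$ is injective on $\mathcal H$.*

*Proof.* Taking primitives commutes with convolution. By (3), the map $\bar h\mapsto\bar\psi$ is therefore Lipschitz on $\{\|\psi\|\le n\}$, with constant $(1+n)^2$. Hence the differences of two functions $\bar\psi$ arising from $\mathcal H$ are covered by countably many Lipschitz images $\Gamma(E)$ with $E\subset\mathbb R^d$, where $d$ may vary. Extending $\Gamma$ by continuity, we may take each $E$ closed. It suffices to find a positive $\varphi$ with $A_\varphi\Gamma(x)\ne0$ whenever $\Gamma(x)\ne0$, for all these maps.

The map $(\varphi,k)\mapsto A_\varphi k$ is bilinear and bounded from $C([0,T];\mathbb R^U)\times L^1$ to $C([0,\varepsilon];\mathbb R^U)$. For $k\ne0$, the linear map $\varphi\mapsto A_\varphi k$ has infinite rank. Indeed, choose an entry $k_{uv}$ with onset $\tau<T$. Its translates by $0\le s<\varepsilon\wedge(T-\tau)$ have distinct onsets below $T$, so they are linearly independent. The functionals $\varphi\mapsto(A_\varphi k)_v(s)$, for $s>0$ in this range, are then linearly independent as well.

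Fix $\Gamma$ and $x_0\in E$ with $\Gamma(x_0)\ne0$. By the infinite rank, there are $\varphi_0,\dots,\varphi_d$ and a bounded linear map $\Lambda$ into $\mathbb R^{d+1}$ such that the matrix
$$Q(x)=\big[\Lambda A_{\varphi_0}\Gamma(x),\ \dots,\ \Lambda A_{\varphi_d}\Gamma(x)\big]$$
is invertible at $x_0$. It is then invertible, with $Q^{-1}$ Lipschitz, on a compact neighborhood $E_0$ of $x_0$ in $E$. By compactness, the set
$$O=\{\varphi:\ A_\varphi\Gamma(x)\ne0\text{ for all }x\in E_0\}$$
is open.

The set $O$ is also dense. Fix any $\varphi$. If $\varphi+\sum_jc_j\varphi_j\notin O$, then $c=-Q(x)^{-1}\Lambda A_\varphi\Gamma(x)$ for some $x\in E_0$. Such vectors $c$ lie in a Lipschitz image of a subset of $\mathbb R^d$, which has Lebesgue measure zero in $\mathbb R^{d+1}$.

Countably many neighborhoods $E_0$ cover all the sets $\{\Gamma\ne0\}$. By Baire's theorem, the corresponding sets $O$ have dense intersection. This intersection meets the open set of strictly positive functions. ∎

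### (*vii*) Identifiability of properly delayed priors

In case (b), apply Lemma 10 to the union of the finite-dimensional sets carrying the two priors. Then (13) and (F2) give $\sigma=0$.

In case (c), put $Z=\bar\psi-\bar\psi(\cdot-\varepsilon)\ge0$. This function determines $\bar\psi=\sum_{j\ge0}Z(\cdot-j\varepsilon)$, and hence $h$. Also $(A_\varphi\bar\psi)(\varepsilon)=-\langle\varphi,Z\rangle$. By (13),
$$\int\mathbf 1\{\mu\in B\}\,e^{-\langle\varphi,Z\rangle}\,d\sigma=0$$
for all Borel $B$ and continuous $\varphi\ge0$. By (F1), the image of $\sigma$ under $(\mu,Z)$ vanishes on rectangles, so it is zero. Fact (F2) again gives $\sigma=0$.

In both cases, $\Pi-\tilde\Pi$ vanishes on the Borel subsets of
$$\{\|h\|_\rho=0,\ \min_v\mu_v>\eta,\ |\mu|\le R\}.$$
Let $\eta\downarrow0$, $\rho\downarrow0$ and $R\uparrow\infty$. By (D1), these sets exhaust the mass of both priors. Hence $\Pi=\tilde\Pi$, and Theorem 4 is proved. ∎

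## C Proof of Sharpness (Theorem 6)

It suffices to take $U=2$, since further types can be independent Poisson processes. Fix $\mu$, and set all four lags equal to $L=T/2$.

### (*i*) Random shapes and a signed weight

Choose a smooth, nonzero, $2L$-periodic function $\omega$ that vanishes on $[0,L]$. Its Fourier series and the addition formulas give
$$\omega(r+r')=\sum_{j\ge1}c_j\,e_{1j}(r)\,e_{2j}(r'),$$
where each $e_{uj}$ is a sine or cosine, and $c_j$ decays faster than every power of $j$.

Let $\xi_j^{uv}$ be independent, with density $\frac34(1-\xi^2)$ on $[-1,1]$. For a constant $\gamma>0$, define
$$g_{uv}(r)=\gamma\Big(2+\sum_{j\ge1}j^{-2}\xi_j^{uv}e_{uj}(r)\Big).$$
These shapes are continuous, positive and at most $4\gamma$.

The function $S(\xi)=2\xi/(1-\xi^2)$ is integrable for this density. Integration by parts gives $\mathbb E[S(\xi)\Phi(\xi)]=\mathbb E\,\Phi'(\xi)$ for smooth $\Phi$. Define the integrable random variable
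$$M=\sum_{j\ge1}j^4c_j\big[S(\xi_j^{11})S(\xi_j^{22})-S(\xi_j^{12})S(\xi_j^{21})\big],$$
and the signed measure $\nu(B)=\mathbb E[M\,\mathbf 1\{\theta\in B\}]$. Integrating by parts twice gives
$$\mathbb E[M\,g_{11}(r)g_{22}(r')]=\gamma^2\omega(r+r')\qquad(r,r'\in[0,L]),$$
so $\nu\ne0$. In the same way, for bounded $\ell_{uv}$ and $\langle\ell,g\rangle=\sum_{u,v}\int_0^L\ell_{uv}g_{uv}$,
$$\mathbb E\big[Me^{-\langle\ell,g\rangle}\big]=\gamma^2\,\mathbb E\big[e^{-\langle\ell,g\rangle}\big]\int_0^L\!\!\int_0^L\omega(r+r')\big[\ell_{11}(r)\ell_{22}(r')-\ell_{12}(r)\ell_{21}(r')\big]\,dr\,dr'. \tag{14}$$

### (*ii*) The signed measure is null

The configuration $x$ of events in $[0,L]$ is Poisson and independent of $g$. Events after $L$ have no children inside the window. So, given $x$ and $g$, the events in $(L,T]$ are Poisson with rates $\mu_u+\sum_{(s,v)\in x}g_{uv}(t-L-s)$.

Put $f_u(t)=1-z_u(L+t)$ on $[0,L]$, and $f_u=0$ elsewhere on $\mathbb R$. The conditional generating functional of the later events is $e^{-\langle f,\mu\rangle}e^{-\langle\ell,g\rangle}$, where
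$$\ell_{uv}(r)=\sum_{s:\,(s,v)\in x}f_u(r+s).$$
Use this formula to define $\ell_{uv}$ on the whole real line. Then
$$\ell_{11}*\ell_{22}=\sum_{(s,1)\in x}\ \sum_{(s',2)\in x}(f_1*f_2)(\cdot+s+s')=\ell_{12}*\ell_{21}.$$
Each $\ell_{uv}$ vanishes on $(L,\infty)$. At a point $t>L$, these convolutions therefore involve only arguments in $[0,L]$. Since $\omega$ vanishes on $[0,L]$, the double integral in (14) equals
$$\int_L^{2L}\omega(t)\,(\ell_{11}*\ell_{22}-\ell_{12}*\ell_{21})(t)\,dt=0.$$

Multiplying by $\prod_{(s,v)\in x}z_v(s)$ and averaging over $x$ gives $\int G(z)\,d\nu=0$ for every $z$. In particular, $\nu$ has total mass zero. Normalize its positive and negative parts to obtain mutually singular priors $\Pi$ and $\tilde\Pi$. The laws $P_\Pi$ and $P_{\tilde\Pi}$ have the same generating functional, so they are equal. Both priors are absolutely continuous with respect to the law of $\theta$ constructed above. They therefore have the stated baseline and lags, and the stated bound when $\gamma$ is small. ∎

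## D Proof of Consistency (Proposition 7)

We use Wald's consistency theorem [16, Theorem 5.14] in the following form. Let the parameter space be compact and metric. Suppose the criterion has an integrable envelope and, at each parameter, is continuous for almost every observation, where the exceptional set may depend on the parameter. Consider an estimator whose empirical criterion is at least that of a population maximizer, up to $o_P(1)$. Then its distance to the set of population maximizers tends to zero in probability.

Here $\mathcal M$ is weakly compact and the criterion is $\log p_\Pi(x)$. If $x$ has $k$ events, (2) gives
$$c^ke^{-UTC(1+k)}\le p_\Pi(x)\le\big(C(1+k)\big)^k.$$
Thus $|\log p_\Pi(x)|\le C'(1+k^2)$ uniformly in $\Pi$. This envelope is integrable, because the number of events is dominated by a linear birth process with immigration.

For fixed $x$, the map $\vartheta\mapsto p_\vartheta(x)$ is bounded. It is continuous except where a lag equals the difference of two distinct event times. Under a fixed $\Pi$, each lag has at most countably many atoms, and for almost every $x$ no such difference equals one of them. For those $x$, the discontinuity set is $\Pi$-null, so the criterion is weakly continuous at $\Pi$.

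By Jensen's inequality, the population maximizers are exactly the $\Pi\in\mathcal M$ with $P_\Pi=P_{\Pi^*}$. Since the ELBO is at most $\log p_\Pi$, condition (5) and Wald's theorem show that $\hat\Pi_n$ approaches this set in probability.

Theorem 4(a) applies to the first choice of $\mathcal M$, and Theorem 4(b) to the second. Hence all maximizers give the same law to $(\mu,h)$. They also give the same law to $(\mu,h,\delta)$, because $\delta_{uv}=\operatorname{on}(h_{uv})$ on $\Xi$. The map $\vartheta\mapsto(\mu,h,\delta)$ is continuous on the compact set $\Xi$, and the result follows. ∎
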